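# The Optimal Distortion of Peer Selection on the Line for Utilitarian $q$-Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer selection on the line, $n$ agents rank one another by distance, and a voting rule uses only these rankings to elect $k$ of them. Under *utilitarian $q$-cost*, the cost of a committee is the sum, over all agents, of the distance to their $q$th closest member. Cembrano and Shahkarami showed that constant distortion requires $q>k/2$. In this range, they left a gap between lower bounds of at most $2$ and an upper bound of $3$.

We close this gap for deterministic rules, up to an additive $2/q$. For $k\ge 2$ and $k/2<q\le k$, let $t=(k+1)/q$ and
$$\Delta=\max\Big\{2,\ \tfrac14\Big(5-t+\sqrt{(5-t)^2+8}\Big)\Big\}.$$
We give a polynomial-time rule with distortion at most $\Delta$ for every $n$. We also show that, for some $n$, every deterministic rule has distortion greater than $\Delta-2/q$. For large committees and a worst-case number of agents, the optimal distortion thus has a threshold at $q=2k/3$. It tends to $2$ below the threshold and then increases, reaching $1+\sqrt{3/2}\approx 2.2247$ at $q=k$.

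## 1 Introduction

Rankings say which of two candidates a voter prefers, but not by how much. The *distortion* of a voting rule measures what this omission can cost: it is the largest possible ratio between the social cost of the rule's outcome and the optimal social cost [Procaccia and Rosenschein, 2006]. When costs are distances in a metric space and one candidate is elected, the best deterministic distortion is $3$ [Anshelevich et al., 2018; Gkatzelis et al., 2020].

For committees of size $k$, Caragiannis et al. [2022] proposed charging each voter the distance to their $q$th closest member. The range $q>k/2$ describes voters who need a majority, or a supermajority, of the committee to be near them. In this range, the best deterministic distortion for the sum of the voters' costs is again $3$.

Cembrano and Shahkarami [2025] asked how much better one can do in *peer selection*, where the voters elect a committee from among themselves. On the line, they settled the case $q=k=2$, where the worst-case distortion is $2$. For $q\ge k/2+1$, they proved a lower bound of $2-\frac{k-q}{4q-k-3}$, which lies between $3/2$ and $2$. The best upper bound remained $3$. They highlighted this gap and conjectured that $3$ can be improved.

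The difficulty is that a good committee must be both central and tightly clustered, and rankings reveal little about the width of a cluster. Two natural rules already fail for $q=k$.

- Electing the $k$ middle agents loses a factor of $(k+2)/2$ when $k$ agents are at $0$ and two are at $1$.
- Electing the $k$ favorites of a median agent can lose a factor of $3k/(k+1)$ when one agent is at $0$, $k-1$ are at $1$, and $k$ are at $2$.

### 1.1 Our Contributions and Techniques

Let $\mathrm{dist}^*(k,q)$ be the best distortion that deterministic rules can guarantee for peer selection on the line under utilitarian $q$-cost, in the worst case over the number of agents. For $k\ge2$ and $k/2<q\le k$, define
$$\Delta=\Delta(k,q)=\max\bigg\{2,\ \frac{5-t+\sqrt{(5-t)^2+8}}{4}\bigg\},\qquad t=\frac{k+1}{q}. \tag{1}$$
Theorems 1 and 2 together show that
$$\Delta(k,q)-\frac2q\;<\;\mathrm{dist}^*(k,q)\;\le\;\Delta(k,q).$$
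We have $\Delta=2$ exactly when $q\le 2(k+1)/3$. The smallest constant that bounds $\mathrm{dist}^*(k,q)$ for all $q>k/2$ is exactly $1+\sqrt{3/2}$. Table 1 compares these results with the previous bounds.

| limit of $q/k$ | $1/2$ | $2/3$ | $3/4$ | $1$ |
|---|---|---|---|---|
| previous lower bound [CS] | $1.5$ | $1.8$ | $1.875$ | $2$ |
| previous upper bound [CSV] | $3$ | $3$ | $3$ | $3$ |
| **optimal value** [T. 1, T. 2] | $2$ | $2$ | $\frac{11+\sqrt{193}}{12}\approx2.074$ | $1+\sqrt{3/2}\approx2.225$ |

*Table 1: Deterministic distortion on the line as $k\to\infty$ with $q>k/2$, for a worst-case number of agents. The previous lower bound requires $q\ge k/2+1$. CS: Cembrano and Shahkarami [2025]; CSV: Caragiannis et al. [2022].*

**Impossibility Results.** In Section 3, we use the four-group preference profile and the three metrics of Cembrano and Shahkarami, with different group sizes. Outer groups consisting of a single agent force a distortion close to $2$ for every $q>k/2$. To exceed $2$, we make the two sides of the electorate unequal. A larger majority makes a compromise between the sides more expensive, but it makes electing the majority side safer. The value $\Delta$ is where these effects balance.

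**A Matching Voting Rule.** Our main technical contribution, in Section 4, shows that no profile forces a distortion above $\Delta$. It suffices to consider *blocks* of $k$ consecutive agents. We compare each block separately with the blocks to its left and with those to its right. For any two adjacent blocks, we derive from the rankings one of three guarantees:

- the left block is within a factor $\Delta$ of every block to its right;
- the right block is within a factor $\Delta$ of every block to its left; or
- an explicitly identified block is within a factor $\Delta$ of every block.

One scan from left to right then finds a committee with distortion at most $\Delta$. Each guarantee is certified by linear inequalities in a few counts of agents, and a counting argument shows that some certificate always exists.

### 1.2 Further Related Work

**Single-Winner Voting.** Gkatzelis et al. [2020] matched the lower bound of $3$ of Anshelevich et al. [2018], and Kizilkaya and Kempe [2022] gave a simpler optimal rule. For selecting one peer in a general metric, the optimal randomized distortion lies between $1+1/\sqrt3$ and $7/4$ [arXiv:2612.31472]. On the line, a median agent is an optimal single winner, so we assume $k\ge2$.

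**Multi-Winner Voting.** The upper bound of Caragiannis et al. [2022] rests on the observation that any two $q$-subsets of a committee intersect when $q>k/2$. Our Lemma 3(i) is a one-dimensional form of it. Kizilkaya and Kempe [2022] obtained distortion $3$ for this objective in polynomial time. On the line with separate voters and candidates, Babashah et al. [2024] study additive costs, and Fotakis et al. [2024] study $1$-cost with distance queries.

**Selecting Among the Agents.** Besides utilitarian $q$-cost, Cembrano and Shahkarami [2025] treat additive and egalitarian objectives. Deligkas et al. [2025] place facilities at the reported locations of agents on a line. Their max-variant is our objective with $q=k$, but their mechanisms see the locations and are limited by strategyproofness instead. De Azevedo and Hennebelle [2026] study peer selection in the plane from the perspective of Condorcet-winning sets.

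## 2 Preliminaries

We use the model of Cembrano and Shahkarami [2025] and write $[n]=\{1,\dots,n\}$.

**Election and line metric.** An election consists of agents $A=[n]$, a committee size $k\le n$, and a profile $\succ$ containing a linear order $\succ_a$ on $A$ for each $a\in A$. A position vector $x\in\mathbb R^n$ is *consistent* with $\succ$ if $b\succ_a b'$ implies $|x_a-x_b|\le|x_a-x_{b'}|$. We only consider profiles that have a consistent vector.

**Social cost.** A committee is a set $S\subseteq A$ of size $k$. Its cost for agent $a$ is the $q$th smallest of the $k$ numbers $|x_a-x_b|$, $b\in S$. Its social cost $\mathrm{SC}(S)$ is the sum of these costs over all agents.

**Voting rules and distortion.** An $(n,k)$-voting rule $f$ maps each profile to a committee, so all rules in this paper are deterministic. Its distortion $\mathrm{dist}(f)$ is the supremum of $\mathrm{SC}(f(\succ))/\min_S\mathrm{SC}(S)$ over all profiles and consistent vectors, with $0/0=1$. We set $\mathrm{dist}^*(k,q)=\sup_{n\ge k}\min_f\mathrm{dist}(f)$.

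**Parameters.** Throughout, $k\ge2$ and $k/2<q\le k$, so $q\ge2$. We write
$$e=k-q,\qquad s=2q-k-1,\qquad c=\Delta-1,\qquad \kappa=1-\frac c2 .$$
Thus $e,s\ge0$ and $e+s=q-1$. By (1), $c$ is the larger of $1$ and the unique positive root of $2z^2+z-2-\frac sq(z+1)$. This polynomial equals $1-2s/q$ at $z=1$ and is positive at $z=\sqrt{3/2}$. Hence
$$1\le c<\sqrt{3/2},\qquad 0<\kappa\le\tfrac12,\qquad (c+1)s\le(2c^2+c-2)q. \tag{2}$$
If $s\le q/2$, then $c=1$. If $s\ge q/2$, the last inequality in (2) is an equality.

### 2.1 The Order of the Agents and Consecutive Committees

The rankings determine the order of the agents. We include the short argument.

**Lemma 1** (Elkind and Faliszewski [2014]; Babashah et al. [2024]; Cembrano and Shahkarami [2025]). *From the profile, one can compute an ordering of the agents along which every consistent vector is monotone.*

*Proof.* The agent ranked last by agent $1$ is at an extreme position in every consistent vector. The ranking of this extreme agent is the required ordering. ∎

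We label the agents in this order. Since reflecting $x$ preserves all distances, we always assume $x_1\le\dots\le x_n$.

For $j\in[n-k+1]$, the *block* $B_j$ is the committee $\{j,\dots,j+k-1\}$. The $q$ members of a committee closest to an agent can be taken to be consecutive within the committee. So the cost of a committee $\{\sigma_1<\dots<\sigma_k\}$ for agent $a$ is
$$\min_{g\in[e+1]}\max\{x_a-x_{\sigma_g},\ x_{\sigma_{g+q-1}}-x_a\}. \tag{3}$$
In particular, the cost of $B_j$ for $a$ is
$$C_j(a)=\min_{j\le b\le j+e}W_b(a),\qquad\text{where}\quad W_b(a)=\max\{x_a-x_b,\ x_{b+q-1}-x_a\}.$$

The next lemma extends an observation made by Cembrano and Shahkarami for $q=k=2$.

**Lemma 2.** *For every position vector, some block minimizes the social cost.*

*Proof.* Given a committee $\{\sigma_1<\dots<\sigma_k\}$, let $j=\sigma_q-q+1$. Every $g\in[e+1]$ satisfies $g\le q$, so $\sigma_g\le j+g-1$ and $\sigma_{g+q-1}\ge j+g+q-2$. Thus $B_j$ is a block, and by (3) it costs no agent more than the given committee. ∎

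We compare blocks through the following bounds.

**Lemma 3.** *For all blocks $B_p,B_j$ and every agent $a$:*

*(i) $C_j(a)\ge\max\{x_a-x_{j+e},\ x_{j+q-1}-x_a\}\ge|x_a-x_{j+q-1}|$.*

*(ii) If $p<j$, then $C_p(a)\le\max\{C_j(a),\ x_a-x_{p+e}\}$.*

*(iii) If $p>j$, then $C_p(a)\le\max\{C_j(a),\ x_{p+q-1}-x_a\}$.*

*Proof.* Choose $b\in\{j,\dots,j+e\}$ with $C_j(a)=W_b(a)$. Part (i) follows from $b\le j+e\le j+q-1\le b+q-1$.

For (ii), if $b\le p+e$, then $C_p(a)\le W_b(a)=C_j(a)$. Otherwise $x_{p+e+q-1}-x_a\le W_b(a)$, and the claim follows from $C_p(a)\le W_{p+e}(a)$. Part (iii) is symmetric. ∎

## 3 Impossibility Results

Our instances have two sides, each made up of an inner and an outer group. The rankings do not reveal whether the two groups of a side are at the same point or are separated. Since $k<2q$, a committee can give $q$ seats to at most one side.

**Theorem 1.** *Let $k\ge2$ and $k/2<q\le k$. The following bounds hold on the line for utilitarian $q$-cost.*

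*(i) Every $(2q,k)$-voting rule has distortion at least $2-\frac{2}{q+1}$.*

*(ii) For every integer $\lambda$ with $q\le\lambda<q+s$, every $(\lambda+q,k)$-voting rule has distortion at least*
$$\min\Big\{1+\frac\lambda q,\ \frac{2q+\lambda}{2\lambda-s}\Big\}.$$

*Consequently, there is an $n$ for which every $(n,k)$-voting rule has distortion greater than $\Delta-2/q$.*

*Proof.* Partition the agents into groups $A_1,\dots,A_4$, and let $L=A_1\cup A_2$ and $R=A_3\cup A_4$. The table gives the rankings, with any order inside each group, and three position vectors consistent with them.

| group | ranking | $x^1$ | $x^2$ | $x^3$ |
|---|---|---|---|---|
| $A_1$ | $A_1\succ A_2\succ A_3\succ A_4$ | $0$ | $0$ | $0$ |
| $A_2$ | $A_2\succ A_1\succ A_3\succ A_4$ | $0$ | $1$ | $0$ |
| $A_3$ | $A_3\succ A_4\succ A_2\succ A_1$ | $1$ | $2$ | $1$ |
| $A_4$ | $A_4\succ A_3\succ A_2\succ A_1$ | $1$ | $2$ | $2$ |

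Let $S$ be the committee that a given rule selects on this profile.

For (i), take group sizes $1,\ q-1,\ q-1,\ 1$. Since $k<2q$, we may assume by symmetry that $|S\cap R|<q$. Under $x^2$, no location holds $q$ members of $S$, so $\mathrm{SC}(S)\ge2q$. A committee containing $R$ costs at most $2+(q-1)=q+1$, which proves (i).

For (ii), take group sizes $\lambda-s,\ s,\ s,\ q-s$. The assumption on $\lambda$ ensures that all of them lie between $1$ and $q-1$. Here $|L|=\lambda$ and $|R|=q$.

**Case 1: $|S\cap L|<q$ and $|S\cap R|<q$.** Under $x^1$, every agent pays $1$. A committee with at least $q$ members of $L$ costs at most $q$. The ratio is at least $1+\lambda/q$.

**Case 2: $|S\cap L|\ge q$.** Then $|S\cap R|\le e$, so at most $e+s=q-1$ members of $S$ lie outside $A_1$. Under $x^2$, each agent in $R$ therefore pays $2$. Each agent in $L$ pays at least $1$, because $|A_1|,|A_2|<q$. A committee containing $R$ costs at most $2(\lambda-s)+s$. The ratio is at least $(2q+\lambda)/(2\lambda-s)$.

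**Case 3: $|S\cap R|\ge q$.** The same argument under $x^3$ gives a ratio of at least $(2\lambda+q)/(2q-s)$. Since $\lambda\ge q$, this is at least the bound of Case 2.

This proves (ii). For the last claim, if $s\le q/2$, then $\Delta=2$ and (i) suffices. Otherwise, take $\lambda=\lfloor cq\rfloor$, which satisfies $q\le\lambda<3q/2<q+s$. The first term in (ii) exceeds $\Delta-1/q$. The second term decreases in $\lambda$, so it is at least
$$\frac{2+c}{2c-s/q}=1+c=\Delta,$$
where we used the equality case of (2). ∎

For $q=k$, the choice $\lambda=k+1$ gives a bound strictly above $2$ for every $k\ge6$. For instance, no rule that elects $6$ out of $13$ agents has distortion below $19/9$ for $6$-cost.

The theorem does not depend on ties. Let $x^\circ$ be a sorted vector without ties whose four groups are tightly clustered around $0,1,3,4$, and use the profile it induces. Distances are linear on sorted vectors. Hence each $x^g+\eta x^\circ$ with $\eta>0$ induces this profile without ties, and we can let $\eta\to0$.

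## 4 A Voting Rule for $q>k/2$

Call a block $B_p$ *right-safe* if $\mathrm{SC}(B_p)\le\Delta\,\mathrm{SC}(B_j)$ for every $j>p$ and every consistent vector. Define *left-safe* in the same way with $j<p$. By Lemma 2, a block that is safe in both directions has distortion at most $\Delta$. The first block is left-safe and the last block is right-safe. Our rule examines each pair $B_i,B_{i+1}$ with $i\in[n-k]$, using the following quantities.

**The two sides.** The *pivots* of the pair are the agents $\ell=i+e$ and $r=i+q$. Exactly $s$ agents lie strictly between them in the order. Let $m$ be the largest $a\in\{\ell,\dots,r-1\}$ such that $a=\ell$ or $\ell\succ_a r$. Every consistent vector satisfies
$$2x_a\le x_\ell+x_r\quad\text{for }a\le m,\qquad 2x_a\ge x_\ell+x_r\quad\text{for }a>m. \tag{4}$$
We call $\{1,\dots,m\}$ the left side and the remaining agents the right side. Primed quantities count from the right end, so $m'=n-m$ and $\ell'=n+1-r$. Then
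$$\ell+\ell'=n-s,\qquad \ell\le m\le\ell+s,\qquad \ell'\le m'\le\ell'+s. \tag{5}$$

**Possible clusters.** On each side, we find the innermost run of $q$ agents whose width the rankings certify to be at most its distance to the opposite pivot. Let
$$h=\max\{b\in\{q,\dots,m\}: b-q+1\succ_b r\},$$
$$h'=\max\{b\in\{q,\dots,m'\}: n+q-b\succ_{n+1-b}\ell\},$$
where the maximum of the empty set is $0$. Let $\mu=m-h$ and $\mu'=m'-h'$.

If $h>0$, put $o=h-q+1$ and $u=o+e=h-s$. Since $h\le r-1$, we have $1\le o\le i$ and $u\le\ell$. The definition of $h$ gives
$$x_h-x_o\le x_r-x_h. \tag{6}$$
We call $B_o$ the *left fallback*. The left side *leans outward* if $\ell<h$ and $u\succ_\ell h$.

Symmetrically, if $h'>0$, the *right fallback* is $B_{n+1-h'-e}$. The right side leans outward if $\ell'<h'$ and $n+1-h'+s\succ_r n+1-h'$.

**Scores.** Let $G=h'+\kappa\mu'-\frac c2\mu$, and define
$$
\begin{aligned}
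T_0&=G-\tfrac c2(h+\ell),\\
T_1&=G-ch,\\
T_2&=G-ch+\tfrac c3(s-\ell),\\
T_3&=G+\tfrac c8\mu'+\tfrac{c+2}8\mu-\tfrac{3c}4h-\tfrac{c+2}4\ell+\tfrac c4s .
\end{aligned}
$$
Define $G'$ and $T_0',\dots,T_3'$ by exchanging $(h,\mu,\ell)$ with $(h',\mu',\ell')$. Intuitively, each score bounds the amount by which a block exceeds $\Delta$ times the cost of a competitor, for one extreme placement of the agents. Nonpositive scores will therefore certify safety.

**Voting Rule 1 (Safe Block).** *Order the agents as in Lemma 1. For $i=1,\dots,n-k$, compute the quantities above and perform the first step that applies.*

1. *If $T_0\le0$, return $B_i$.*
2. *If $T_0'\le0$, continue with the next $i$.*
3. *If $T_1,T_2,T_3\le0$, return the left fallback if the left side leans outward, and return $B_i$ otherwise.*
4. *Return the right fallback if the right side leans outward, and continue with the next $i$ otherwise.*

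*If the scan ends without returning a committee, return $B_{n-k+1}$.*

Lemma 8 shows that $h,h'>0$ whenever step 3 or 4 is reached, so the rule is well defined. Each iteration needs $O(n)$ lookups in the rankings and a constant number of comparisons in $\mathbb Q(c)$. The rule thus runs in polynomial time.

**Theorem 2.** *For all $n\ge k\ge2$ and $k/2<q\le k$, Safe Block has distortion at most $\Delta(k,q)<1+\sqrt{3/2}$ on the line for utilitarian $q$-cost.*

Section 4.1 shows that the scores certify safety, and Section 4.2 shows that a certificate always exists. In both, we fix $i$. Reversing the line exchanges the roles of $B_i$ and $B_{i+1}$, the two pivots, and the primed and unprimed quantities. We use the definition of $m$ only through (4) and (5), which are symmetric. Hence every lemma below also holds in mirrored form.

### 4.1 Certificates of Safety

We first show that the $\mu'$ innermost agents of the right side pay, under every block, at least a third of their distance to the left pivot.

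**Lemma 4.** *If $m<a\le n-h'$, then $x_a-x_\ell\le3C_j(a)$ for every block $B_j$ and every consistent vector.*

*Proof.* We claim that
$$x_b-x_\ell\le x_{b+q-1}-x_b\qquad\text{whenever }\ell<b\le\min\{n-h',\,n-q+1\}. \tag{7}$$
If $b\le m$, this follows from (4) and $b+q-1\ge r$. If $b>m$, then $n+1-b$ belongs to $\{q,\dots,m'\}$ and exceeds $h'$. Hence $\ell\succ_b b+q-1$, which gives (7).

It remains to show that $x_a-x_\ell\le3W_b(a)$ for every $b\in[n-q+1]$.

- If $b\le\ell$, then $x_a-x_\ell\le x_a-x_b\le W_b(a)$.
- If $\ell<b\le a$, then (7) gives $x_b-x_\ell\le x_{b+q-1}-x_b\le2W_b(a)$. We add $x_a-x_b\le W_b(a)$.
- If $b>a$, then (7) applies to $a$ and gives $x_a-x_\ell\le x_{a+q-1}-x_a\le W_b(a)$. ∎

When comparing a block $B_p$ with a competitor $B_j$, we define the *excess* of agent $a$ as
$$\varepsilon(a)=C_p(a)-\Delta\,C_j(a).$$
Our goal is always to show that $\sum_a\varepsilon(a)\le0$.

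Suppose that $p\le i<j$, so that $p+e\le\ell<r\le j+q-1$. If $x_{p+e}=x_{j+q-1}$, then Lemma 3 gives $C_p(a)\le C_j(a)$ for all $a$, and there is nothing to prove. Otherwise, we translate and scale so that $x_{p+e}=0$ and $x_{j+q-1}=1$. We call such a vector *normalized*.

**Lemma 5.** *Let $p\le i<j$, let $x$ be consistent and normalized, and let $y=x_\ell\in[0,1]$. Then*

*(i) $\varepsilon(a)\le y-c(1-x_a)\le-\frac c2+\frac{c+2}2y$ for $a\le m$;*

*(ii) $\varepsilon(a)\le\kappa+\frac c2y$ for $m<a\le n-h'$;*

*(iii) $\varepsilon(a)\le1$ for every $a$.*

*In particular,*
$$\sum_{a>h}\varepsilon(a)\le G+\frac y2\big(c\mu'+(c+2)\mu\big). \tag{8}$$

*Proof.* Write $C=C_j(a)$. By Lemma 3, $C\ge|1-x_a|$ and $C_p(a)\le\max\{C,x_a\}$. Thus $C_p(a)\le1+C$, which gives (iii).

For (ii), Lemma 4 also gives $C_p(a)\le y+3C$. Averaging these two bounds with weights $\kappa$ and $c/2$ yields $C_p(a)\le\kappa+\frac c2y+(1+c)C$.

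For (i), (4) gives $x_a\le(1+y)/2$. Hence $x_a\le y+(1-x_a)\le y+C$, and so $\varepsilon(a)\le y-cC\le y-c(1-x_a)$. The second inequality in (i) follows from $1-x_a\ge(1-y)/2$.

To obtain (8), apply (i) to the $\mu$ agents $h+1,\dots,m$, (ii) to the next $\mu'$ agents, and (iii) to the last $h'$ agents. ∎

We can now give two conditions under which $B_i$ is right-safe.

**Lemma 6.** *The block $B_i$ is right-safe if either*

*(i) $T_0\le0$; or*

*(ii) $h>0$, the left side does not lean outward, and $T_1,T_2\le0$.*

*Proof.* Let $p=i<j$, and let $x$ be consistent and normalized, so that $y=x_\ell=0$. By Lemma 5(i), each agent $a\le m$ has excess at most $-c(1-x_a)$. This is at most $-c/2$, and it is at most $-c$ if $a\le\ell$. Therefore
$$\sum_a\varepsilon(a)\le h'+\kappa\mu'-\tfrac c2(m+\ell)=T_0,$$
which proves (i).

For (ii), suppose first that $h\le\ell$. Then (8) shows that the total excess is at most $G-ch=T_1\le0$.

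Suppose now that $\ell<h$, and let $v=x_h\ge0$. The left side does not lean outward, so $h\succ_\ell u$ and hence $x_o\le x_u\le-v$. By (6), $2v\le x_o+x_r\le1-v$, so $v\le1/3$. The first $u$ agents have positions at most $-v$, the next $\ell-u$ at most $0$, and the next $h-\ell$ at most $v$. Since $u=h-s$,
$$\sum_{a\le h}(1-x_a)\ge h+uv-(h-\ell)v=h-v(s-\ell).$$
With (8), the total excess is at most $G-ch+cv(s-\ell)$. This expression is linear in $v$, equals $T_1$ at $v=0$, and equals $T_2$ at $v=1/3$. It is therefore nonpositive. ∎

If the left side leans outward, then $x_h$ may lie as far right as the midpoint of the pivots, and the previous argument fails. In exchange, all agents up to $\ell$ lie weakly to the left of the midpoint of $u$ and $h$. This makes blocks on the right expensive compared with the fallback.

**Lemma 7.** *Suppose that $T_0>0$, $h,h'\ge q$, the left side leans outward, and $T_1,T_3\le0$. Then the left fallback $B_o$ is both left-safe and right-safe.*

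*Proof.* Since the left side leans outward, $u\le\ell<h$ and
$$2x_\ell\le x_u+x_h. \tag{9}$$
Fix a consistent vector and a competitor $B_j$ with $j\ne o$, and let $p=o$. Recall that $o+e=u$ and $o+q-1=h$.

**Case 1: $j>i$.** Normalize $x$, so that $x_u=0$ and $x_r\le1$. Let $w=(x_o+1)/2$. From (6), (9), and $x_o\le0$, we get
$$0\le x_h\le w\le\tfrac12,\qquad y=x_\ell\le\tfrac w2 .$$
For each agent $a$, we have $C_j(a)\ge1-x_a$ and
$$C_o(a)\le W_o(a)\le\max\{x_a+1-2w,\ w-x_a\}.$$
Thus $\varepsilon(a)\le\varphi_w(x_a)$, where
$$\varphi_w(z)=\max\{z+1-2w,\ w-z\}-\Delta(1-z).$$
The function $\varphi_w$ is increasing because $\Delta>1$. Using this bound for $a\le h$ and (8) for $a>h$, the total excess is at most
$$\Psi(w)=u\,\varphi_w(0)+(\ell-u)\,\varphi_w(w/2)+(h-\ell)\,\varphi_w(w)+G+\tfrac w4\big(c\mu'+(c+2)\mu\big).$$
Every term is convex in $w$, so $\Psi(w)\le\max\{\Psi(0),\Psi(1/2)\}$.

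At $w=0$, all three values of $\varphi_w$ equal $-c$, so $\Psi(0)=T_1$. At $w=1/2$, they equal $-\frac12-c$, $\ -\frac12-\frac{3c}4$, and $-\frac c2$, respectively. Hence
$$\Psi(1/2)=-\tfrac c4u-\tfrac{c+2}4\ell-\tfrac c2h+G+\tfrac c8\mu'+\tfrac{c+2}8\mu=T_3,$$
using $u=h-s$. Both values are nonpositive by assumption.

**Case 2: $o<j\le i$.** Translate so that $x_u=0$, and let $y=x_\ell\ge0$. By (9), $x_h\ge2y$. By (6), $x_r\ge2x_h-x_o\ge4y$. Since $j+e\le\ell$ and $j+q-1\ge h$, Lemma 3 gives
$$C_j(a)\ge\max\{x_a-y,\ 2y-x_a\},\qquad C_o(a)\le\max\{C_j(a),x_a\}\le C_j(a)+y .$$

- If $a\le\ell$, then $x_a\le y\le C_j(a)$, so $\varepsilon(a)\le-cy$.
- If $a\ge r$, then $C_j(a)\ge3y$, so $\varepsilon(a)\le y-3cy\le-cy$.
- Each of the remaining $s$ agents has excess at most $y$.

The total excess is at most $y\,(s-c(n-s))$. This is nonpositive because $n\ge h+h'\ge2q>2s$.

**Case 3: $j<o$.** Translate so that $x_{j+q-1}=0$, and note that $x_h\ge0$. Write $x_h=z_1+z_2$, where $z_1=\max\{x_o,0\}$. Then $0\le z_2\le x_h-x_o$, so (6) gives $x_r\ge z_1+2z_2$. By Lemma 3,
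$$C_j(a)\ge|x_a|,\qquad C_o(a)\le\max\{C_j(a),\ x_h-x_a\}\le C_j(a)+z_1+z_2 .$$

- Each of the $h-q$ agents $a<o$ has excess at most $z_1+z_2$.
- Each of the $q$ agents $o\le a\le h$ has excess at most $z_2-cz_1$. If $z_1=0$, this is the previous bound. Otherwise, $C_j(a)\ge x_a\ge z_1$ and $x_h-x_a\le z_2$.
- Each agent $a>h$ has excess at most $-cx_a\le-c(z_1+z_2)$. For the $\ell'$ agents $a\ge r$, this improves to $-c(z_1+2z_2)$.

The total excess is thus at most
$$z_1\big[h-q-c(n-h+q)\big]+z_2\big[h-c(n-h+\ell')\big]. \tag{10}$$
Since $T_0\le m'-\frac12(m+\ell)$, we have
$$T_0>0\quad\Longrightarrow\quad m+\ell<2m'. \tag{11}$$
Together with $\ell\ge m-s$, this gives $m<m'+s/2$. So $h-q\le m-q<m'\le n-h$, and the first bracket in (10) is negative. By (5) and (11), we also have
$$n-h+\ell'\ \ge\ m'+\ell'\ =\ 2m'+m-s-\ell\ >\ 2m-s\ >\ h,$$
where the last step uses $m\ge h\ge q>s$. So the second bracket is negative as well. ∎

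### 4.2 Existence of a Certificate

It remains to show that the scores of the two sides cannot both fail. This part of the proof involves only the counts of agents.

**Lemma 8.** *Suppose that $T_0>0$ and $T_0'>0$. Then $h,h'\ge q$, and either $T_1,T_2,T_3\le0$ or $T_1',T_2',T_3'\le0$.*

*Proof.* Suppose that $h'=0$. Then $0<T_0\le\frac12(m'-m-\ell)$, so $m'>m+\ell$. The mirror of (11) gives $m'+\ell'<2m$. Together these yield $n-s=\ell+\ell'<m$, that is, $m'<s$. Hence $m<m'<q$, which forces $h=0$. But then $T_0'>0$ implies $m>m'+\ell'$, a contradiction. Thus $h'\ge q$, and by symmetry $h\ge q$.

We next record three consequences of (2):
$$2cs\le(4c^2-3)q,\qquad 3cs\le(8c-6)q,\qquad(3c+2)s\le(8c-4)q. \tag{12}$$
To verify them, let $P=2c^2+c-2$, so that $s/q\le P/(c+1)$. We have
$$
\begin{aligned}
(4c^2-3)(c+1)-2cP&=(2c+3)(c-1),\\
(8c-6)(c+1)-3cP&=(3-2c^2)\big(3c-\tfrac52\big)+\big(\tfrac32-c\big),\\
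(8c-4)(c+1)-(3c+2)P&=c\,(8+c-6c^2).
\end{aligned}
$$
All three right-hand sides are nonnegative for $1\le c\le\sqrt{3/2}$, which proves (12).

Suppose now that $T_\alpha>0$ and $T'_\beta>0$ for some $\alpha,\beta\in\{1,2,3\}$. Up to exchanging the sides, there are five cases. In each, we reach a contradiction by showing that a positive combination of the two scores is nonpositive. We use (5) and $n=h+h'+\mu+\mu'\ge2q$ throughout.

**Case 1: $(\alpha,\beta)=(1,1)$.** Since $\kappa-\frac c2=1-c$,
$$T_1+T_1'=(1-c)n\le0 .$$

**Case 2: $(\alpha,\beta)=(1,2)$.** Using $\ell'\ge h'+\mu'-s$,
$$4c\,T_1+3T_2'\le2cs-(4c^2-3)h+(3\kappa-2c^2)\mu+c\big(4\kappa-\tfrac52\big)\mu' .$$
The coefficients of $\mu$ and $\mu'$ are negative. As $h\ge q$, the first inequality in (12) shows that the right-hand side is nonpositive.

**Case 3: $(\alpha,\beta)=(2,2)$.** Using $\ell+\ell'=n-s$ and the second inequality in (12),
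$$3(T_2+T_2')=3cs-(4c-3)n\le3cs-(8c-6)q\le0 .$$

**Case 4: $(\alpha,\beta)=(3,3)$.** Using $\ell+\ell'=n-s$ and the third inequality in (12),
$$
\begin{aligned}
4(T_3+T_3')&=(3c+2)s-(4c-2)(h+h')-(4c-3)(\mu+\mu')\\
&\le(3c+2)s-(8c-4)q\ \le\ 0 .
\end{aligned}
$$

**Case 5: $\alpha=3$ and $\beta\in\{1,2\}$.** Let $\delta=m'-\ell'\ge0$. By (5), $\ell=h+\mu+\delta-s$. Substituting this into $T_3$ gives
$$2T_3=2h'+\big(2-\tfrac{3c}4\big)\mu'-\big(\tfrac{5c}4+\tfrac12\big)\mu-(2c+1)h-\tfrac{c+2}2\delta+(c+1)s .$$
Since $s<q\le m'$, we have $s-\ell'\le\delta$. So for both values of $\beta$,
$$T_\beta'\le T_1'+\tfrac c3\delta=h+\kappa\mu-\tfrac c2\mu'-ch'+\tfrac c3\delta .$$
The terms in $h$ cancel in the combination
$$
\begin{aligned}
2T_3+(2c+1)T_\beta'\le{}&(c+1)s-(2c^2+c-2)h'\\
&+\big(2-\tfrac{5c}4-c^2\big)\mu'+\big(\tfrac12+\tfrac c4-c^2\big)\mu+\tfrac{4c^2-c-6}6\,\delta .
\end{aligned}
$$
The first line of the right-hand side is nonpositive by (2) and $h'\ge q$. The three coefficients in the second line are negative for $1\le c\le\sqrt{3/2}$. ∎

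Case 5 uses exactly the quadratic inequality that defines $\Delta$, the same one that balances the two terms of Theorem 1(ii). We can now combine the lemmas.

*Proof of Theorem 2.* We show that $B_i$ is left-safe whenever the scan reaches index $i$, and that any returned block is safe in both directions. The first claim is vacuous for $i=1$. Assume it for some $i\le n-k$.

If step 1 applies, then $B_i$ is also right-safe by Lemma 6(i). If step 2 applies, then $B_{i+1}$ is left-safe by the mirror of Lemma 6(i).

Otherwise, $T_0,T_0'>0$, and Lemma 8 gives $h,h'\ge q$. Suppose that step 3 applies. If the left side leans outward, the left fallback is safe in both directions by Lemma 7. If it does not, then $B_i$ is right-safe by Lemma 6(ii).

If step 4 is reached, Lemma 8 gives $T_1',T_2',T_3'\le0$. If the right side leans outward, the right fallback is safe in both directions by the mirror of Lemma 7. If it does not, then $B_{i+1}$ is left-safe by the mirror of Lemma 6(ii).

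Finally, if the scan ends, then $B_{n-k+1}$ is left-safe, and it is vacuously right-safe. In every case, the returned block costs at most $\Delta$ times as much as any block. Lemma 2 completes the proof. ∎

## 5 Discussion

For utilitarian $q$-cost with $q>k/2$, we have determined the worst-case deterministic distortion of peer selection on the line to within $2/q$. This confirms the conjecture of Cembrano and Shahkarami that $3$ can be beaten, and it shows that the best uniform constant is $1+\sqrt{3/2}$. Their guarantee of $2$ for $q=k=2$ extends to all $k/2<q\le2(k+1)/3$, but it cannot extend to $q=k\ge6$.

Several questions remain. Our bounds do not give the exact value for every fixed pair $(k,q)$. The hard instances have between $2q$ and $\Delta q$ agents, and we have not determined the optimal distortion as a function of $n$. Our lower bounds also hold in general metric spaces, but the rule depends on the order of the agents, and we do not know whether $\Delta$ is achievable beyond the line. Finally, it would be interesting to learn whether a threshold at $q=2k/3$ also appears for randomized or strategyproof rules.

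## References

- E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 264, 2018.
- G. de Azevedo and U. Hennebelle. Condorcet-winning sets and peer selection in planar metric elections. arXiv:2608.27653, 2026.
- N. Babashah, H. Karimi, M. Seddighin, and G. Shahkarami. Distortion of multi-winner elections on the line metric: The Polar Comparison rule. arXiv:2411.13720, 2024.
- I. Caragiannis, N. Shah, and A. A. Voudouris. The metric distortion of multiwinner voting. *Artificial Intelligence*, 313, 2022. arXiv:2201.13332.
- J. Cembrano and G. Shahkarami. Metric distortion in peer selection. arXiv:2502.21084, 2025.
- A. Deligkas, M. Lotfi, and A. A. Voudouris. Agent-constrained truthful facility location games. *Journal of Combinatorial Optimization*, 49:24, 2025.
- E. Elkind and P. Faliszewski. Recognizing 1-Euclidean preferences: An alternative approach. In *SAGT*, 2014.
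- D. Fotakis, L. Gourvès, and P. Patsilinakos. On the distortion of committee election with 1-Euclidean preferences and few distance queries. arXiv:2408.11755, 2024.
- V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. In *FOCS*, 2020.
- F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In *IJCAI*, 2022.
- *Ordinal graph optimization: Minimum spanning trees, minimum cuts, and maximum cuts.* arXiv:2612.31472, 2026.
- A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In *CIA*, 2006.
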